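\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\operatorname{F}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\hs}{\operatorname{hs}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sft}{\operatorname{sp}}
\newcommand{\eps}{\varepsilon}

\title{Two Correlated Outputs Force Exponential Width in\\ Shallow Stochastic Feedforward Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
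We give an explicit Markov kernel from $[0,1]^k$ to two bits for which the required width of a stochastic sigmoid network with one hidden layer has a sharp transition. Every uniform total variation error above $1/4$ is reached with polynomially many hidden units. Every error below $1/4$ requires $2^{\Omega(k)}$ hidden units, with no restriction on the weights. Polynomial size suffices for arbitrarily small error if one adds a second hidden layer of three units, or makes the network undirected, or generates the two bits one after the other. The lower bound follows from a structure theorem that applies to all shallow networks of subexponential width.
\end{abstract}

\section{Introduction}

Feedforward networks with one hidden layer approximate all continuous functions on $[0,1]^k$~\citep{Cybenko}. They do so with polynomially many units when the function has a polynomially bounded first Fourier moment~\citep{Barron}. Such results extend at once to several outputs, because each output can be given its own hidden units.

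Stochastic feedforward networks~\citep{Neal,Tang} represent Markov kernels, which assign a distribution of the outputs to each input. \citet{Montufar} proved that one hidden layer is enough for universal approximation of kernels with binary inputs, and \citet{Merkh} treated deep architectures. \citet{Montufar} also pointed out that a stochastic network cannot handle its outputs separately, since it has to produce their correlations. He closed by asking how shallow feedforward networks compare with deep ones and with undirected ones. The depth question for sigmoid belief networks was also raised by~\citet{Martens}.

In this paper we ask what the correlations cost. Suppose that a small shallow network can generate the first output, and that another can generate the second output given the first. How many hidden units are needed to generate both together? We show that, for inputs in $[0,1]^k$, the answer can be $2^{\Omega(k)}$. This holds for arbitrary real weights and for every error below $1/4$, and the constant $1/4$ is optimal. The same kernel has approximations of polynomial size by networks with two hidden layers and by conditional restricted Boltzmann machines. Thus both comparisons exhibit an exponential gap with only two output units.

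The closest earlier separations are those of~\citet{Eldan} and~\citet{Daniely}. They concern deterministic networks with a linear output unit, and they exhibit a real function that is hard to approximate. In our example the conditional log-odds belong to Barron's class, so that there is no hard function, and a different argument is needed. For deterministic sigmoid networks with Boolean inputs, unrestricted weights, and one hidden layer, \citet{Li} recently gave an explicit lower bound of order $k/\log k$. On the stochastic side, \citet{Smirnov} recently strengthened universal approximation by deep belief networks to exact representation.

Section~\ref{section:settings} fixes the definitions. Section~\ref{section:results} states the results and sketches the argument. Section~\ref{section:structure} proves the structure theorem. Section~\ref{section:bounds} derives the lower bound from it and gives the constructions. Section~\ref{section:conclusion} discusses what remains open.

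\section{Settings}
\label{section:settings}

\subsection{Markov Kernels with Real Inputs}

Let $\Delta_n$ be the set of probability distributions on $\{0,1\}^n$. We write $\|q-q'\|=\frac12\sum_x|q(x)-q'(x)|$ for the total variation distance and $|\cdot|$ for the Euclidean norm. A Markov kernel with $k$ inputs and $n$ outputs is a map $y\mapsto P(\cdot|y)$ from $[0,1]^k$ to $\Delta_n$. An approximation has to be accurate at every input, so we use the distance
\[
\dist(P,Q):=\sup_{y\in[0,1]^k}\|P(\cdot|y)-Q(\cdot|y)\|.
\]
The kernel $P$ is $\Lambda$-Lipschitz if $\|P(\cdot|y)-P(\cdot|y')\|\le\Lambda|y-y'|$ for all $y,y'$.

\subsection{Feedforward Stochastic Networks}

Let $\sigma(a)=1/(1+e^{-a})$. A unit with pre-activation $a$ fires, that is, takes the state $1$, with probability $\sigma(a)$. The variance of its state is $\sigma'(a)=\sigma(a)\sigma(-a)$, and
\begin{equation}
\label{eq:variance}
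\tfrac14e^{-|a|}\le\sigma'(a)\le\sigma'(0)=\tfrac14 .
\end{equation}

\begin{definition}
For $m\ge1$, let $\F_{k,m,n}$ be the set of kernels obtained as follows. Fix affine functions $a_1,\ldots,a_m$ on $\R^k$, output weights $w_j=(w_{1j},\ldots,w_{nj})^\top\in\R^n$, and a bias $b\in\R^n$. Given $y$, the hidden states $Z_j(y)$ are independent, with pre-activations $a_j(y)$. Given the hidden states, the outputs are independent, with vector of pre-activations $\sum_jw_jZ_j(y)+b$. The set $\F_{k,m,m',n}$ is defined in the same way with two hidden layers, of sizes $m$ and $m'$.
\end{definition}

Let $\hs$ be the entrywise indicator of being positive, and let $L\in\R^n$ have independent standard logistic entries, independent of the hidden states. The output of a network in $\F_{k,m,n}$ has the same law as
\begin{equation}
\label{eq:output}
\hs\Big(\sum_{j=1}^mw_jZ_j(y)+L+b\Big).
\end{equation}

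The undirected counterpart of $\F_{k,m,n}$ is the conditional restricted Boltzmann machine with $m$ hidden units~\citep[see][]{MAG}. Its kernels are
\[
Q(x|y)\propto \exp(b^\top x)\prod_{j=1}^m\big(1+\exp(a_j(y)+w_j^\top x)\big).
\]

\subsection{Shift Families and Flat Gaussians}

\begin{definition}
The \emph{shift family} of a random vector $T\in\R^n$ is the set $\Scal(T)\subseteq\Delta_n$ of the laws of $\hs(T+b)$, for $b\in\R^n$.
\end{definition}

Changing $b$ moves each bit of $\hs(T+b)$ in one direction only. Hence
\begin{equation}
\label{eq:marginals}
\|q-q'\|\le\sum_{i=1}^n|q(x_i=1)-q'(x_i=1)|\qquad\text{for all }q,q'\in\Scal(T).
\end{equation}
Within a shift family, therefore, the marginals determine the joint distribution.

\begin{definition}
A \emph{flat Gaussian} of codimension $s$ is the law of $y_0+k^{-7}G$, where $y_0\in\R^k$ and $G$ is a standard Gaussian vector in a linear subspace $E\subseteq\R^k$ of codimension $s$.
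\end{definition}

\section{Results}
\label{section:results}

Let $k\ge25$, and let $p$ be the largest prime not exceeding $\sqrt k$. Then $p\ge5$ and $p\ge\sqrt k/2$. Index the first $p^2$ inputs by $\mathbb F_p\times\mathbb F_p$, and define
\[
g(y):=\sum_f\sin\Big(k^8\sum_{t\in\mathbb F_p}y_{t,f(t)}\Big),
\qquad
P_k(x_1,x_2|y):=\tfrac12\,\sigma\big((-1)^{x_1+x_2}g(y)\big),
\]
where $f$ runs over the $p^5$ polynomials of degree at most $4$ over $\mathbb F_p$. Each output of $P_k$ is a fair coin, and the two coins agree with probability $\sigma(g(y))$. The kernel is $k^{11}$-Lipschitz.

\subsection{One Hidden Layer}

Our main result is the following.

\begin{theorem}
\label{theorem:main}
There is an absolute constant $c>0$ such that, for all $k\ge25$ and $0<\eps\le1/4$:
\begin{enumerate}
\item[(a)] Some $Q\in\F_{k,m,2}$ with $m=O(k^{14}/\eps)$ satisfies $\dist(P_k,Q)\le\frac14+\eps$.
\item[(b)] If $Q\in\F_{k,m,2}$ satisfies $\dist(P_k,Q)\le\frac14-\eps$, then $m\ge\frac12\exp(c\,\eps^{18}k)$.
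\end{enumerate}
\end{theorem}

Shallow networks remain universal approximators when the inputs are real:

\begin{proposition}
\label{proposition:universal}
Fix $n$. Let $P$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$, and let $0<\eps\le1/4$. Then $\dist(P,Q)\le\eps$ for some $Q\in\F_{k,m,n}$ with $m\le(k\Lambda/\eps)^{O(k)}$.
\end{proposition}

So, up to a factor $O(\log k)$ in the exponent, $P_k$ is as hard as any two-output kernel with a polynomial Lipschitz constant.

\subsection{Other Architectures}

\begin{theorem}
\label{theorem:others}
Let $k\ge25$ and $0<\eps\le1/4$. With $m=O(k^{14}/\eps)$, each of the following is possible with error at most $\eps$ at every input:
\begin{enumerate}
\item[(a)] approximating $P_k$ by a kernel in $\F_{k,m,3,2}$;
\item[(b)] approximating $P_k$ by a conditional restricted Boltzmann machine with $m$ hidden units;
\item[(c)] approximating the conditional law of $x_2$ given $(y,x_1)$ by a kernel in $\F_{k+1,m,1}$.
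\end{enumerate}
\end{theorem}

\subsection{Arbitrary Kernels}

The lower bound comes from a restriction that every shallow network obeys.

\begin{theorem}
\label{theorem:structure}
For each $n$ there is a constant $C_n$ with the following property. Let $0<\eta<1$ and $m\ge2$, and suppose that $s:=C_n\eta^{-18}\ln m\le k$. For each $Q\in\F_{k,m,n}$ there are a random vector $T\in\R^n$, a mixture $\nu$ of flat Gaussians of codimension at most $s$, and a set $Y\subseteq[0,1]^k$ with $\nu(Y)\ge1-\eta$, such that $Q(\cdot|y)$ is within distance $\eta$ of a member of $\Scal(T)$ for every $y\in Y$.
\end{theorem}

The proof allows the output bias $b$ to be an arbitrary function of $y$. Hence Theorem~\ref{theorem:main}(b) persists if the output units also receive the inputs, or the values computed by any deterministic network. The obstruction affects every kind of dependence among the outputs:

\begin{corollary}
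\label{corollary:marginals}
Fix distinct $\mu,\mu'\in\Delta_n$ with the same one-dimensional marginals, and fix $\eps<\|\mu-\mu'\|/(2n+2)$. Every $Q\in\F_{k,m,n}$ within distance $\eps$ of the kernel $y\mapsto\sigma(g(y))\mu+\sigma(-g(y))\mu'$ has $m\ge2^{\Omega(k)}$.
\end{corollary}

\subsection{Outline of the Proof}

A hidden unit in a deterministic state only shifts the output biases. To leave a shift family, the network has to change the variances of its hidden units. We show that it has little control over them.

\begin{itemize}
\item We cut the input space along the hyperplanes $a_j=0$, in order of decreasing output weight. This gives a disc of small codimension on which the units with large weights have an almost constant joint law. Either these are all the units, or they carry enough noise to mask any single remaining unit.
\item The remaining units then matter only through a covariance matrix. Its entries are differences of sums of non-negative ridge functions. We tilt a Gaussian on the disc so that all these sums concentrate. This proves Theorem~\ref{theorem:structure}.
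\item The function $g$ takes large values of both signs under every flat Gaussian of small codimension. So a single shift family has to approximate both two equal fair coins and two opposite fair coins, which is impossible with error below $1/4$.
\end{itemize}

The cutting step is a convex analogue of the rectangle argument for linear decision lists of~\citet{Turan} and~\citet{CMMS}. The tilting step is related to the sifting argument of~\citet{Kelley}. The frequencies of $g$ form the polynomial design of~\citet{Nisan}, and we analyze them with the trace argument of~\citet{Welch}.

\section{The Kernels Represented by a Hidden Layer of Subexponential Size}
\label{section:structure}

\subsection{The First Layer: Units with Large Output Weights}

The volume of a convex set is always taken in its own dimension. Consider a list $a_1,\ldots,a_m$ of affine functions. Call a set $K$ \emph{$r$-settled} if the list has an initial segment with two properties: no function in the segment takes both positive and negative values on $K$, and the segment either is the whole list or contains at least $r$ functions that vanish identically on $K$. Every set is $0$-settled, and subsets of $r$-settled sets are $r$-settled.

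\begin{lemma}
\label{lemma:cut}
Let $K$ be an $r$-settled compact convex set of dimension $d\ge2$ and diameter at most $1$. Then $K$ has an $(r+1)$-settled compact convex subset $K'$ of dimension $d$ or $d-1$ with $\vol K'\ge(\vol K)/(2m)$.
\end{lemma}

\begin{proof}
Let $a_1,\ldots,a_t$ be the given segment, and put $K_t=K$. For $j=t+1,\ldots,m$ proceed as follows. If $a_j$ vanishes on $K$, stop and take $K'=K_{j-1}$. Otherwise consider the two parts $K_{j-1}\cap\{a_j\le0\}$ and $K_{j-1}\cap\{a_j\ge0\}$. If both have volume greater than $(\vol K)/(2m)$, stop and take $K'=K_{j-1}\cap\{a_j=0\}$. If not, let $K_j$ be the larger part and continue. If the process never stops, take $K'=K_m$.

In each case $K'$ is $(r+1)$-settled. Every $K_j$ has volume at least $(\vol K)/2$, so only the second way of stopping needs attention. By Brunn's theorem, the $(d-1)$-th root of the volume of parallel sections of a convex body is concave on its support~\citep[see][]{Ball}. Hence, in one of the two parts, every section parallel to $K'$ has volume at most $\vol K'$. That part has width at most $1$, so its volume is at most $\vol K'$.
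\end{proof}

\begin{proposition}
\label{proposition:freeze}
Consider a network in $\F_{k,m,n}$ with $2\le m\le e^k$, and an integer $r\ge1$ with $nr+6\le k$. There are a point $y_0$, a subspace $E$ of codimension at most $6nr\ln m$, and non-empty sets $J_1,\ldots,J_n\subseteq[m]$ with union $J$, such that:
\begin{enumerate}
\item[(i)] $|w_{ij}|\ge|w_{ij'}|$ whenever $j\in J_i$ and $j'\notin J_i$;
\item[(ii)] for each $i$, either $J_i=[m]$ or $\sum_{j\in J_i}\sigma'(a_j(y_0))\ge r/4$;
\item[(iii)] the disc $D=\{y_0+h\colon h\in E,\ |h|\le k^{-5}\}$ lies in $[0,1]^k$, and
\[
\sum_{j\in J}|\sigma(a_j(y))-\sigma(a_j(y_0))|\le\frac{8nr}{\sqrt k}\qquad\text{for all }y\in D.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For each $i$, list the hidden units by decreasing $|w_{ij}|$. Let $\beta_d$ be the volume of a $d$-dimensional ball of diameter $1$. Start from the ball inscribed in $[0,1]^k$, and apply Lemma~\ref{lemma:cut} $r$ times for each list. This gives a convex set $K$ that is $r$-settled for all $n$ lists, has dimension $d\ge k-nr$, and has volume at least $(2m)^{-nr}\beta_k$.

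We first find a large disc in $K$. By John's theorem, $K$ contains an ellipsoid whose dilation by the factor $d$ about its center contains $K$~\citep[see][]{Ball}. Let $y_0$ be the center, and let $E$ be spanned by the semi-axes of length at least $k^{-3}$. Suppose that there are $t$ shorter semi-axes. Along each of them $K$ has width at most $2k^{-2}$, and the projection of $K$ to $E$ lies in a ball of diameter $1$. Inscribing a double cone in a ball shows that $\beta_{l-1}\le l\beta_l$. Therefore
\[
(2m)^{-nr}\beta_k\le(2k^{-2})^t\beta_{d-t}\le(2/k)^tk^{nr}\beta_k .
\]
It follows that $t\le nr\ln(2mk)/\ln(k/2)\le nr(1+\ln4m)$. So $E$ has codimension at most $nr(2+\ln4m)\le6nr\ln m$.

Let $J_i$ be the shortest initial segment of the $i$-th list on which the variances $\sigma'(a_j(y_0))$ sum to at least $r/4$, or the whole list if there is none. Then (i) and (ii) hold, and the sum over $J_i$ is at most $(r+1)/4$. Since $K$ is $r$-settled and $\sigma'(0)=1/4$, no $a_j$ with $j\in J$ changes sign on $K$. So $|a_j|$ is affine on $K$, and
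\[
A(y):=\sum_{j\in J}e^{-|a_j(y)|}
\]
is log-convex on $K$ and at most $m$. By~\eqref{eq:variance}, $A_0:=A(y_0)\le n(r+1)$. Put $B=2A_0+1\le5nr$ and $\theta=k^{-2}$. If $y_0+h\in D$, then $y_0\pm h/\theta\in K$, and hence
\[
A(y_0\pm h)\le A_0^{1-\theta}m^\theta\le(A_0+\theta)(1+2/k)\le A_0+B/k\le B .
\]
Write $e^{-|a_j(y_0\pm h)|}=\alpha_je^{\pm u_j}$. Averaging over the two signs gives $\sum_{j\in J}\alpha_j(\cosh u_j-1)\le B/k$. The identity $(e^u-1)^2=2e^u(\cosh u-1)$ and the Cauchy--Schwarz inequality now give
\[
\sum_{j\in J}\alpha_j|e^{u_j}-1|\le\sqrt{2A(y_0+h)\,B/k}\le\frac{8nr}{\sqrt k}.
\]
This implies (iii), because $a_j$ keeps its sign and $\sigma(-|a|)$ is a $1$-Lipschitz function of $e^{-|a|}$.
\end{proof}

\subsection{The First Layer: Units with Small Output Weights}

The variances of the units outside $J$ may change arbitrarily fast on $D$. We will only use that they are non-negative ridge functions, where a ridge function is a continuous function of one linear form.

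\begin{lemma}
\label{lemma:tilt}
Let $V_1,\ldots,V_N\colon\R^k\to[1,m]$ be finite sums of non-negative ridge functions. Let $\gamma$ be a flat Gaussian of codimension $s_0$, and let $H\ge1$ be an integer. There is a mixture $\nu$ of flat Gaussians of codimension at most $s_0+NH$ such that $\nu\le m^{NH}\gamma$ and
\[
\frac{\Var_\nu V_l}{(\E_\nu V_l)^2}\le m^{N/H}-1\qquad\text{for all }l .
\]
\end{lemma}

\begin{proof}
For a vector $t$ of $N$ non-negative integers, let $\psi(t)=\ln\E_\gamma\prod_lV_l^{t_l}$. Let $\nu_t$ have density $e^{-\psi(t)}\prod_lV_l^{t_l}$ with respect to $\gamma$. If $\partial_l$ denotes the forward difference in $t_l$, then
\[
\partial_l\psi(t)=\ln\E_{\nu_t}V_l\in[0,\ln m],
\qquad
\partial_l^2\psi(t)=\ln\frac{\E_{\nu_t}V_l^2}{(\E_{\nu_t}V_l)^2}\ge0 .
\]
The sum of $\partial_l^2\psi(t)$ over $t_l=0,\ldots,H-1$ telescopes to at most $\ln m$. By averaging, some $t\in\{0,\ldots,H-1\}^N$ satisfies $\sum_l\partial_l^2\psi(t)\le(N/H)\ln m$. The measure $\nu=\nu_t$ obeys both inequalities.

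Expanding the product writes the density of $\nu$ as a sum of non-negative functions, each depending on at most $NH$ linear forms. So $\nu$ is a mixture of measures obtained by conditioning $\gamma$ on the values of at most $NH$ linear forms. These are flat Gaussians of codimension at most $s_0+NH$.
\end{proof}

\subsection{The Second Layer}

We use two classical inequalities~\citep[see][Chapters 2 and 5]{Petrov}, with an absolute constant $C_0$. The first is a case of the Kolmogorov--Rogozin inequality. If the $Z_j$ are independent bits, $|c_j|\ge1$, and $I$ is an interval of length $\ell\ge1$, then
\begin{equation}
\label{eq:rogozin}
\Pr\Big(\sum_jc_jZ_j\in I\Big)\le C_0\,\ell\,\Big(\sum_j\Var Z_j\Big)^{-1/2}.
\end{equation}
The second follows from the Berry--Esseen theorem. If $S$ is a sum of independent centered variables bounded by $1$, and $I$ is as before, then
\begin{equation}
\label{eq:berry}
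\Pr(S\in I)\le C_0\,\ell\,(\Var S)^{-1/2}.
\end{equation}

\begin{lemma}
\label{lemma:compare}
For each $n$ there is a constant $C_n'\ge1$ with the following property. Let $0<\delta\le1/2$. Let each of $S,S'\in\R^n$ be a sum of independent centered vectors with entries in $[-1,1]$, and let $U\in\R^n$ be independent of both. Suppose that the covariance matrices $\Sigma,\Sigma'$ of $S,S'$ satisfy
\[
|\Sigma_{il}-\Sigma'_{il}|\le\delta^4s_is_l\quad\text{for all }i,l,\qquad\text{where }s_i=\sqrt{1+\Sigma_{ii}} .
\]
Suppose also that $\Pr(U_i\in I)\le\delta^4\ell$ for every $i$ and every interval $I$ of length $\ell\ge1$. Then, for each $b\in\R^n$, the laws of $\hs(U+S+b)$ and $\hs(U+S'+b)$ are within distance $C_n'\delta$.
\end{lemma}

\begin{proof}
Implied constants depend only on $n$. Put $\ell_i=\max\{\delta s_i,\delta^{-3}\}$. We have
\begin{equation}
\label{eq:margin}
\Pr(|U_i+S_i+b_i|\le\ell_i)=O(\delta).
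\end{equation}
If $\ell_i=\delta^{-3}$, this follows from the hypothesis on $U_i$. Otherwise $s_i>\delta^{-4}$, so that $\Sigma_{ii}\ge s_i^2/2$, and it follows from~\eqref{eq:berry}.

Divide the $i$-th coordinate of all vectors by $\ell_i$. The summands of $S$ and $S'$ now have entries bounded by $\delta^3$. The two covariance matrices have trace $O(\delta^{-2})$, and they differ by at most $\delta^2$ in each entry. In particular, the third absolute moments of the summands add up to $O(\delta)$. The same is true of centered Gaussian vectors with the same covariances as the summands.

Let $\varphi$ be smooth, with derivatives of order at most three bounded by $O(1)$. Replace the summands of $S$, one at a time, by these Gaussian vectors. By Taylor's formula, $\E\varphi(U+S+b)$ changes by $O(\delta)$ in total, and likewise for $S'$. The derivative of a Gaussian expectation with respect to the covariance matrix is half the expected Hessian. Interpolating linearly between the two covariance matrices therefore costs $O(\delta^2)$. Thus
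\[
|\E\varphi(U+S+b)-\E\varphi(U+S'+b)|=O(\delta).
\]
Given $x\in\{0,1\}^n$, choose such a $\varphi$ with values in $[0,1]$ that vanishes outside the orthant $\hs^{-1}(x)$ and equals $1$ at the points of the orthant whose entries all exceed $1$ in absolute value. With~\eqref{eq:margin} we obtain
\[
\Pr(\hs(U+S'+b)=x)\ge\Pr(\hs(U+S+b)=x)-O(\delta).
\]
As this holds for each of the $2^n$ values of $x$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:structure}]
Set
\[
\delta=\frac{\eta}{2C_n'},\quad r=\lceil4C_0^2\delta^{-8}\rceil,\quad\zeta=\frac{\delta^4}8,\quad N=2n^2,\quad H=\Big\lceil\frac{4N^2\ln m}{\eta\zeta^2}\Big\rceil .
\]
For fixed $n$ we have $r=O(\eta^{-8})$ and $H=O(\eta^{-9}\ln m)$. So, if $C_n$ is large enough, the assumption $s\le k$ implies the hypotheses of Proposition~\ref{proposition:freeze}, together with
\begin{equation}
\label{eq:constants}
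6nr\ln m+NH\le s,\qquad\frac{8nr}{\sqrt k}\le\frac\eta4,\qquad e^{k^2+k-k^4/4}\le\frac\eta2 .
\end{equation}

Perturb the output weights so that none is zero, changing $Q$ by at most $\eta/4$. Then apply Proposition~\ref{proposition:freeze}. Divide the $i$-th coordinate inside~\eqref{eq:output} by $\min_{j\in J_i}|w_{ij}|$, which does not affect the output, and keep the same notation. Now $|w_{ij}|\ge1$ for $j\in J_i$, and $|w_{ij}|\le1$ for $j\notin J$. Define the independent vectors
\[
U=L+\sum_{j\in J}w_jZ_j(y_0),\qquad S(y)=\sum_{j\notin J}w_j\big(Z_j(y)-\E Z_j(y)\big),
\]
and put $b'(y)=b+\sum_{j\notin J}w_j\E Z_j(y)$. By Proposition~\ref{proposition:freeze}(iii), for $y\in D$ the output law is within $\eta/4$ of the law of $\hs(U+S(y)+b'(y))$.

The covariance matrix of $S(y)$ has entries $\Sigma_{il}(y)=V^+_{il}(y)-V^-_{il}(y)$, where
\[
V^\pm_{il}(y)=1+\sum_{j\notin J}\max\{\pm w_{ij}w_{lj},0\}\,\sigma'(a_j(y))\in[1,m].
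\]
Apply Lemma~\ref{lemma:tilt} to these $N$ functions and to the flat Gaussian $\gamma$ given by $y_0$ and $E$. By~\eqref{eq:constants}, the components of the resulting mixture $\nu$ have codimension at most $s$. Let $Y$ be the set of points of $D$ at which each of the $N$ functions lies between $1-\zeta$ and $1+\zeta$ times its $\nu$-mean. By Chebyshev's inequality, the $\nu$-probability that some function violates this is at most
\[
N\zeta^{-2}(m^{N/H}-1)\le2N^2\zeta^{-2}(\ln m)/H\le\eta/2 .
\]
A standard Gaussian vector $G$ in $E$ satisfies $\E e^{|G|^2/4}\le2^{k/2}$. Since $m^{NH}\le e^{k^2}$, this gives
\[
\nu(\R^k\setminus D)\le m^{NH}\Pr(|G|>k^2)\le e^{k^2+k-k^4/4}\le\eta/2 .
\]
Hence $\nu(Y)\ge1-\eta$.

Fix $y^*\in Y$, and set $T=U+S(y^*)$ and $s_i=\sqrt{1+\Sigma_{ii}(y^*)}$. The Cauchy--Schwarz inequality gives $V^\pm_{il}(y^*)\le s_is_l$. For $y\in Y$ we have $|V^\pm_{il}(y)-V^\pm_{il}(y^*)|\le4\zeta V^\pm_{il}(y^*)$, and so
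\[
|\Sigma_{il}(y)-\Sigma_{il}(y^*)|\le8\zeta s_is_l=\delta^4s_is_l .
\]
If $J\ne[m]$, then Proposition~\ref{proposition:freeze}(ii), inequality~\eqref{eq:rogozin}, and the choice of $r$ show that $U$ satisfies the hypothesis of Lemma~\ref{lemma:compare}. So the laws of $\hs(U+S(y)+b'(y))$ and $\hs(T+b'(y))$ are within $\eta/2$. If $J=[m]$, these laws coincide. The three errors add up to at most $\eta$.
\end{proof}

\section{The Number of Hidden Units for Two Correlated Outputs}
\label{section:bounds}

\subsection{The Lower Bound}

Let $\mu_=$ be the uniform distribution on $\{00,11\}$ and $\mu_{\ne}$ the uniform distribution on $\{01,10\}$.

\begin{lemma}
\label{lemma:quarter}
Let $T\in\R^2$ be a random vector. If $q,q'\in\Scal(T)$ satisfy $\|q-\mu_=\|\le\rho$ and $\|q'-\mu_{\ne}\|\le\rho$, then $\rho\ge1/4$.
\end{lemma}

\begin{proof}
Let $q$ and $q'$ have shifts $b$ and $b'$. Put $x_i=1$ if $b_i'\ge b_i$ and $x_i=0$ otherwise, and let $\bar x$ be the complement of $x$. Passing from $b$ to $b'$ moves both bits toward $x$. Hence $q(x)\le q'(x)$ and $q'(\bar x)\le q(\bar x)$. If $x_1=x_2$, the first inequality gives $\frac12-\rho\le\rho$. If $x_1\ne x_2$, the second does.
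\end{proof}

\begin{lemma}
\label{lemma:signs}
Let $k$ exceed a suitable absolute constant. Under every flat Gaussian of codimension $s\le10^{-6}k$, each of the events $g\ge k$ and $g\le-k$ has probability at least $1/13$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection to the subspace $E$ of the Gaussian. Let $\xi_f\in\{0,1\}^k$ be the indicator of the graph of $f$. Then $|\xi_f|^2=p$, and $0\le\xi_f^\top\xi_{f'}\le4$ for $f\ne f'$. A \emph{combination} is a sum $\xi=\sum_ft_f\xi_f$ with integer coefficients satisfying $1\le\sum_f|t_f|\le4$. Its support is $\{f\colon t_f\ne0\}$. We call it \emph{resonant} if $|\Pi\xi|<1$. Every combination has $|\xi|^2\ge p-64$, and combinations with disjoint supports have $|\xi^\top\xi'|\le64$.

Take a maximal family of resonant combinations with pairwise disjoint supports, and let $R$ be its size. Their projections to $E^\perp$ have squared lengths at least $p-65\ge p/2$, and pairwise inner products at most $65$ in absolute value. Let $\Gamma$ be the Gram matrix of the normalized projections. Its rank is at most $s$, so
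\[
R^2=(\operatorname{tr}\Gamma)^2\le s\operatorname{tr}(\Gamma^2)\le s\big(R+R^2(130/p)^2\big)\le sR+R^2/2,
\]
where we used $p^2\ge k/4$. Hence $R\le2s$. Delete from $g$ the at most $8s\le k$ terms that occur in these supports. The remaining sum $\tilde g$ has $M\ge p^5-k$ terms, and $|g-\tilde g|\le k$.

By maximality, no combination $\xi$ of the remaining terms is resonant. Therefore
\[
\big|\E\exp(\mathrm{i}k^8\xi^\top y)\big|=\exp(-k^2|\Pi\xi|^2/2)\le e^{-k^2/2}.
\]
Expand the first four powers of $\tilde g$ into complex exponentials. The terms with all $t_f=0$ give the moments of a sum of $M$ sines with independent uniform phases. The other terms contribute at most $M^4e^{-k^2/2}$. So $X=\tilde g/\sqrt{M/2}$ satisfies
\[
\E X=o(1),\qquad\E X^2=1+o(1),\qquad\E X^4\le3+o(1)
\]
as $k\to\infty$, uniformly over the Gaussians in question. H\"older's inequality gives $\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}$. With $\tau=2k/\sqrt{M/2}=o(1)$ we obtain
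\[
\frac1{2\sqrt3}-o(1)\le\E\max\{X,0\}\le\tau+\sqrt{\E X^2\cdot\Pr(X\ge\tau)} .
\]
Thus $\Pr(\tilde g\ge2k)\ge1/12-o(1)$. The same argument applies to $-\tilde g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}(b)]
Suppose that $m<\frac12\exp(c\eps^{18}k)$. Adding an unused unit if necessary, we have $2\le m\le\exp(c\eps^{18}k)$. Put $\eta=\eps/4$. If $c$ is small enough, then $C_2\eta^{-18}\ln m\le10^{-6}k$. Moreover $k\ge(\ln2)/(c\eps^{18})$, so that Lemma~\ref{lemma:signs} applies and $e^{-k}\le\eps/4$.

Take $T$, $\nu$, and $Y$ from Theorem~\ref{theorem:structure}. Since $\nu(Y)\ge15/16$, Lemma~\ref{lemma:signs} gives $y,y'\in Y$ with $g(y)\ge k$ and $g(y')\le-k$. The distributions $P_k(\cdot|y)$ and $P_k(\cdot|y')$ are within $e^{-k}$ of $\mu_=$ and $\mu_{\ne}$, respectively. So each of $\mu_=$ and $\mu_{\ne}$ is within
\[
e^{-k}+\big(\tfrac14-\eps\big)+\eta<\tfrac14
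\]
of a member of $\Scal(T)$. This contradicts Lemma~\ref{lemma:quarter}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:marginals}]
If $\mu$ and $\mu'$ are within $\rho$ of members of one shift family, then~\eqref{eq:marginals} gives $\|\mu-\mu'\|\le(2n+2)\rho$. Use this in place of Lemma~\ref{lemma:quarter} in the preceding proof, with a sufficiently small fixed $\eta$.
\end{proof}

\subsection{The Upper Bounds}

All constructions of polynomial size share one hidden layer. Write $\sft(a)=\ln(1+e^a)$.

\begin{lemma}
\label{lemma:layer}
For $0<\eps\le1/4$ there are $O(k^{14}/\eps)$ hidden units, with pre-activations $a_j$, and real numbers $c_j$, such that for all $y\in[0,1]^k$
\[
\E\Big|\sum_jc_jZ_j(y)-g(y)\Big|\le\eps
\quad\text{and}\quad
\Big|\sum_j\big(\sft(a_j(y)+c_j)-\sft(a_j(y))\big)-g(y)\Big|\le\eps .
\]
The same is true for the function $(2x_1-1)g(y)$ of $(y,x_1)\in[0,1]^k\times\{0,1\}$.
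\end{lemma}

\begin{proof}
Since $(2x_1-1)\sin u=\sin(u+\pi(1-x_1))$, both functions are sums of $p^5$ terms $\sin u$, where $u$ is affine in the input and $0\le u\le R:=k^8p+\pi$. Put $\kappa=\eps/(12p^5)$. For each term, and for $j=1,\ldots,\lceil R/\kappa\rceil$, take
\[
a_j=u/\kappa-j,\qquad c_j=\sin(j\kappa)-\sin((j-1)\kappa).
\]
Then $|c_j|\le\kappa$, the sum $\sum_jc_j\mathbf 1[a_j\ge0]$ is within $\kappa$ of $\sin u$, and $\sum_je^{-|a_j|}<4$. For the first estimate, use $\E|Z_j-\mathbf 1[a_j\ge0]|\le e^{-|a_j|}$. For the second, write $\sft(a_j+c_j)-\sft(a_j)=c_j\sigma(\tilde a_j)$ with $|\tilde a_j-a_j|\le1$, and use $|\sigma(\tilde a_j)-\mathbf 1[a_j\ge0]|\le e^{1-|a_j|}$. In both cases the error per term is at most $(1+4e)\kappa\le12\kappa$. The number of units is $p^5\lceil R/\kappa\rceil=O(k^{14}/\eps)$.
\end{proof}

Put $\hat g=\sum_jc_jZ_j(y)$. In the next two proofs we describe the kernels in the limit $\alpha\to\infty$. The convergence is uniform in $y$, and replacing $g$ by either of its approximations costs at most $\eps/4$. So a large finite $\alpha$ gives the stated errors.

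\begin{proof}[Proof of Theorem~\ref{theorem:main}(a)]
Add two hidden units $z$ and $z'$ that fire with probabilities $1/4$ and $1/3$. Give the outputs the pre-activations $\alpha(z+z'-\frac12)$ and $\alpha(2z-z')-\hat g$. With $g$ in place of $\hat g$, the outputs $00,01,10,11$ have probabilities $\frac12\sigma(g),\frac12\sigma(-g),\frac14,\frac14$. The distance from $P_k(\cdot|y)$ is $|\frac14-\frac12\sigma(g)|\le\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:others}]
For (a), add a fair coin $z$ to the first hidden layer. Give the three units of the second layer the pre-activations $\alpha(z-\frac12)$, $\hat g-\alpha(1-z)$, and $-\hat g-\alpha z$. Let $x_1$ copy the first of these units, and let $x_2$ be the disjunction of the other two. Then $x_1=z$, and $x_2$ agrees with it with probability $\E\sigma(\hat g)$.

For (b), take one hidden unit for each $j$ and each $x'\in\{0,1\}^2$, with exponent
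\[
a_j(y)+c_j\mathbf 1[x_1'=x_2']-\alpha\big(|x_1-x_1'|+|x_2-x_2'|\big).
\]
This is affine in $y$ and in the binary vector $x$. In the limit, only the units with $x'=x$ contribute to the weight of $x$, whose logarithm is $\sum_j\sft(a_j(y)+c_j\mathbf 1[x_1=x_2])$. Now apply the second estimate of Lemma~\ref{lemma:layer}.

For (c), note that $x_2=1$ has conditional probability $\sigma((2x_1-1)g(y))$, and apply the last statement of Lemma~\ref{lemma:layer}.
\end{proof}

The last proof uses the priority read-out of~\citet{Montufar}. Give hidden unit $j$ a label $x^j\in\{0,1\}^n$, and take $w_j=\alpha2^{-j}(2x^j-\mathbf 1)$ and $b=0$. As $\alpha\to\infty$, the output is the label of the first unit that fires.

\begin{proof}[Proof of Proposition~\ref{proposition:universal}]
Put $\theta=\eps/5$ and $\rho=\theta^2/(6\Lambda^2)$. Choose a grid $V\subseteq[0,1]^k$ that has a point within distance $\rho/\sqrt k$ of every input. Set
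\[
N=\Big\lceil\frac{2e}\theta\ln\frac1\theta\Big\rceil,\qquad
\beta=\frac1\rho\ln\frac{2N|V|}\theta,\qquad
H=\Big\lceil2k\beta+\ln\frac1\theta\Big\rceil .
\]
For $v\in V$, let $\ell_v(y)=v^\top(y-v)+\rho$, which is at most $2k$ on the cube. A \emph{group} of type $(v,l)$ has \emph{rate} $t=\exp(\beta\ell_v(y)-l)$. For each $x$ with $P(x|v)>0$, it contains a unit with label $x$ and pre-activation $\ln t+\ln P(x|v)$. This unit is the first of the group to fire with probability between $te^{-t}P(x|v)$ and $tP(x|v)$. So, given that the group fires, its first label has a law within $t$ of $P(\cdot|v)$. The group is silent with probability at most $1/(1+t)$.

Go through $V$ by decreasing $|v|$, and for each $v$ through $l=H,H-1,\ldots,0$, listing $N$ groups of each type. The total number of units is $(k\Lambda/\eps)^{O(k)}$.

Fix $y$ and a nearest grid point $v^*$. Since $\ell_{v^*}(y)\ge0$, there is a first group with rate above $\theta$, and it has $|v|\ge|v^*|$. It also has $l<H$, so it is preceded by $N$ groups with rate above $\theta/e$. Hence, except with probability $(1+\theta/e)^{-N}\le\theta$, the first group to fire has rate at most $\theta$ and $|v|\ge|v^*|$. The rates of all groups with $\ell_v(y)<-\rho$ sum to at most $2N|V|e^{-\beta\rho}=\theta$. So, except with total probability $2\theta$, the first group to fire also has $\ell_v(y)\ge-\rho$, and then
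\[
|y-v|^2\le|y|^2-|v|^2+4\rho\le|y|^2-|v^*|^2+4\rho\le6\rho=(\theta/\Lambda)^2 .
\]
The first label of such a group has a law within $2\theta$ of $P(\cdot|y)$. The error is therefore at most $4\theta$ in the limit, and at most $\eps$ for large $\alpha$.
\end{proof}

\section{Conclusions}
\label{section:conclusion}

A single hidden layer has two tasks: it computes features of the input, and it supplies the randomness that the outputs share. A feature that is assembled only at the output layer can shift the marginals, but it comes too late to select the shared randomness. For the kernel $P_k$ this makes the required width exponential at every error below $1/4$, although each output is easy to generate given the other. Hence Barron-type bounds for the conditional distributions do not imply such bounds for the joint distribution. Three more hidden units in a second layer remove the obstruction, and so do undirected connections.

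Our lower bound is for the uniform error over the solid cube. The proof visits inputs on or near the hyperplanes $a_j=0$. These may avoid $\{0,1\}^k$, and their relevant neighborhoods may have very small volume. We therefore do not obtain the corresponding statement for binary inputs, nor for the error averaged over a uniformly distributed input. It would also be of interest to decide whether the width needed for $P_k$ is $2^{\Theta(k)}$ or as large as $k^{\Theta(k)}$, and whether correlated outputs separate two hidden layers from three.

\end{document}
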